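\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{ex}

\title{Size of summaries of pairwise comparisons for bi-criteria rating of alternatives under hidden constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of rating $n$ alternatives by $\log$-Chebyshev approximation of two pairwise comparison matrices, when the constraints on the ratings are hidden from those who hold the comparisons. We ask how many bits a summary of the matrices must contain, in addition to their first columns and tropical spectral radii, to locate the Pareto frontier of the logarithmic errors within a fixed factor $\rho$ for every system of constraints. For each integer $k\geq1$ and $3-2/k<\rho<3-2/(k+1)$, we prove that this number is $O(n^{1+1/k})$ and equals, up to a factor $O(\log^{2}n)$, the maximum number of edges in a bipartite graph on $n$ vertices with no cycle of length at most $2k$. It is $\Theta(n^{2})$ for $1<\rho<2$, $\Theta(n^{3/2})$ for $2<\rho<7/3$, and $\Theta(n^{4/3})$ for $7/3<\rho<5/2$. The lower bound needs only one order constraint, and also applies to summaries that consist of real numbers depending continuously on the comparisons. The upper bound comes with a parametric description of approximate solutions in terms of tropical algebra. Summaries formed by geometric means of comparisons need $\Omega(n^{2})$ numbers for every fixed $\rho<3$.
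\end{abstract}

\section{Introduction}

This paper deals with the amount of information that is needed to solve a constrained bi-criteria problem of rating alternatives from pairwise comparisons. The traditional multi-criteria techniques, namely the Analytic Hierarchy Process \cite{Saaty} and the method of geometric means \cite{Crawford}, first replace each comparison matrix by a vector of ratings, and then combine the vectors. Thus only $n$ numbers per criterion are retained for $n$ alternatives.

Another approach approximates the comparison matrices by a consistent matrix in the Chebyshev sense on the logarithmic scale, and leads to problems of tropical algebra \cite{Elsner,Gursoy,Krivulin2020,Krivulin2026}. In this setting, N.~Krivulin \cite{Krivulin2021} found the Pareto frontier and all Pareto-optimal solutions for two criteria under constraints on the ratios of ratings. The solution uses both comparison matrices in full, together with the matrix of constraints. However, in one of the applications proposed in \cite{Krivulin2021}, the constraints come from confidential costs, which the experts who make the comparisons may not see. This raises the question of whether the experts can report a short summary, as in the traditional techniques, from which the constrained problem can still be solved approximately.

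We answer this question for summaries that locate the Pareto frontier of the logarithmic errors within a fixed factor $\rho$. One optimal vector per criterion gives $\rho=3$. Below $3$, the required number of bits changes in steps at the points $3-2/k$. For $3-2/k<\rho<3-2/(k+1)$, it coincides, up to a factor $O(\log^{2}n)$, with the extremal number of edges in a bipartite graph without cycles of length at most $2k$. Here the first columns and spectral radii of the matrices are not counted. In four ranges, we obtain the exact order:
\begin{center}
\begin{tabular}{c|cccc}
factor $\rho$ & $(1,2)$ & $(2,7/3)$ & $(7/3,5/2)$ & $(13/5,8/3)$\\
\hline
number of bits & $\Theta(n^{2})$ & $\Theta(n^{3/2})$ & $\Theta(n^{4/3})$ & $\Theta(n^{6/5})$
\end{tabular}
\end{center}
In particular, the quadratic amount of data used in \cite{Krivulin2021} remains necessary for every factor below $2$, even when the only constraint is that one alternative is rated no higher than another. It ceases to be necessary for every factor above $2$.

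We know of no earlier bounds for this problem. The closest results concern approximate distances in graphs. Lower bounds that store one bit on each edge of a graph of high girth go back to J.~Matou\v{s}ek \cite{Matousek} and to M.~Thorup and U.~Zwick \cite{Thorup}. We combine this idea with an extension argument known for relaxations of the linear ordering problem \cite{Newman}. For directed graphs, there are compact structures whose error is a multiple of the roundtrip distance \cite{Roditty,Chechik}. In our problem, an error of one roundtrip diameter already corresponds to $\rho=3$, and we have to approximate one-way distances within a proper fraction of this diameter. For this purpose, we prove a theorem on completions of sign patterns without short alternating cycles. Its proof rests on a spectral inequality for such patterns, which we use together with boosting \cite{Freund}, cascades of hash filters \cite{Chazelle}, and a halving argument from \cite{Alon}.

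The paper is organized as follows. Section~\ref{S-problem} formulates the problem, and Section~\ref{S-prelim} collects the known facts that we use. Lower bounds are proved in Section~\ref{S-lower}. Section~\ref{S-patterns} is devoted to sign patterns. In Section~\ref{S-application}, we apply its result to construct summaries and obtain the main theorem. Section~\ref{S-conclusions} lists the questions that remain open.

\section{Bi-Criteria Decision Problem with Hidden Constraints}
\label{S-problem}

In this section, we recall the problem solved in \cite{Krivulin2021} and define the summaries to be studied. All comparisons, ratings and errors are replaced by their logarithms.

\subsection{Constrained Pairwise Comparisons in Logarithmic Scale}

A pairwise comparison matrix is then a real skew-symmetric matrix $\bm{A}=(a_{ij})$ of order $n$. The error of a vector of ratings $\bm{x}\in\mathbb{R}^{n}$ is
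\begin{equation*}
f_{\bm{A}}(\bm{x})
=
\max_{i,j}|a_{ij}-x_{i}+x_{j}|
=
\max_{i,j}(a_{ij}-x_{i}+x_{j}).
\end{equation*}

Given comparison matrices $\bm{A}$ and $\bm{B}$, and a matrix $\bm{C}=(c_{ij})$ with entries in $\mathbb{R}\cup\{-\infty\}$, the problem is to
\begin{equation}
\begin{aligned}
&\text{minimize}&&(f_{\bm{A}}(\bm{x}),\ f_{\bm{B}}(\bm{x}));\\
&\text{subject to}&&c_{ij}+x_{j}\leq x_{i},\quad i,j=1,\ldots,n.
\end{aligned}
\label{P-main}
\end{equation}
An inequality of the form $x_{i}\leq x_{j}$ is called an order constraint.

We call a pair $(\alpha,\beta)$ \emph{attainable} if some feasible vector $\bm{x}$ has $f_{\bm{A}}(\bm{x})\leq\alpha$ and $f_{\bm{B}}(\bm{x})\leq\beta$. The Pareto frontier consists of the minimal attainable pairs. The unconstrained minima of $f_{\bm{A}}$ and $f_{\bm{B}}$ are the tropical spectral radii of $\bm{A}$ and $\bm{B}$, which are denoted by $\lambda$ and $\mu$.

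\subsection{Summaries of Pairwise Comparisons}

A \emph{summary scheme} consists of an encoder and a decoder. The encoder sees $\bm{A}$ and $\bm{B}$, but not $\bm{C}$, and produces a summary. The decoder sees the summary and $\bm{C}$, and accepts or rejects each pair $(\alpha,\beta)$. The scheme has \emph{factor} $\rho\geq1$ if, for all $\bm{A}$, $\bm{B}$ and $\bm{C}$,
\begin{enumerate}
\item every attainable pair is accepted;
\item whenever $(\alpha,\beta)$ is accepted, the pair $(\rho\alpha,\rho\beta)$ is attainable.
\end{enumerate}
On the original multiplicative scale, this means that the errors are known up to raising to the power $\rho$. The encoder and decoder are arbitrary maps.

A matrix with $\lambda=0$ has to be reproduced exactly, so some real data must be passed on. We therefore include in the summary, free of charge, the first columns of $\bm{A}$ and $\bm{B}$ and the numbers $\lambda$ and $\mu$. We denote by $b(n,\rho)$ the least number of further bits with which the factor $\rho$ can be achieved.

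The factor $3$ is easy to obtain with $n$ more real numbers per criterion. Let $f_{\bm{A}}(\bm{p})=\lambda\leq\alpha$, and consider the condition
\begin{equation*}
|(x_{i}-x_{j})-(p_{i}-p_{j})|\leq2\alpha,
\qquad
i,j=1,\ldots,n.
\end{equation*}
By the triangle inequality, it follows from $f_{\bm{A}}(\bm{x})\leq\alpha$, and it implies $f_{\bm{A}}(\bm{x})\leq3\alpha$. For $\alpha\geq\lambda$ and $\beta\geq\mu$, the decoder checks whether this condition and its analogue for $\bm{B}$ are compatible with the constraints. Hence our interest is in the range $1<\rho<3$.

\section{Preliminary Definitions and Results}
\label{S-prelim}

Below, only the symbols $\oplus$, $\otimes$, $\Tr$ and ${}^{\ast}$ refer to tropical algebra. All other operations, including the trace $\tr$, are the ordinary ones. Constants in asymptotic notation may depend on $k$ and $\rho$.

\subsection{Tropical Vector Inequalities}

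For matrices over $\mathbb{R}\cup\{-\infty\}$, the sum $\oplus$ is the entrywise maximum, and $(\bm{M}\otimes\bm{x})_{i}=\max_{j}(m_{ij}+x_{j})$. Regard $m_{ij}$ as the weight of the arc $(i,j)$. Then $\Tr(\bm{M})$ is the maximum weight of a nonempty closed walk with at most $n$ arcs. If $\Tr(\bm{M})\leq0$, the entry $(i,j)$ of the Kleene star $\bm{M}^{\ast}$ is the maximum weight of a walk from $i$ to $j$, where the empty walk is allowed. We use the following known result (see, e.g., \cite[Section~3]{Krivulin2021}).

\begin{lemma}
\label{L-star}
The inequality $\bm{M}\otimes\bm{x}\leq\bm{x}$ has a solution in $\mathbb{R}^{n}$ if and only if $\Tr(\bm{M})\leq0$. In this case, its solutions in $\mathbb{R}^{n}$ are the vectors $\bm{M}^{\ast}\otimes\bm{u}$ with $\bm{u}\in\mathbb{R}^{n}$.
\end{lemma}

Let $\bm{A}$ be a comparison matrix and $t\geq\lambda$. Give each arc $(i,j)$ the length $t-a_{ij}$. Since $f_{\bm{A}}(\bm{x})\leq t$ is solvable, no closed walk has negative length. The least length $d_{ij}$ of a walk from $i$ to $j$ satisfies
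\begin{equation}
d_{ij}\leq t-a_{ij},
\qquad
d_{il}\leq d_{ij}+d_{jl},
\qquad
0\leq d_{ij}+d_{ji}\leq2t.
\label{I-d}
\end{equation}
Moreover, $f_{\bm{A}}(\bm{x})\leq t$ implies $x_{j}-x_{i}\leq d_{ij}$ for all $i,j$.

\subsection{Matrix Norms}

For a real square matrix $\bm{X}$, let $\|\bm{X}\|$ be its largest singular value, and $\|\bm{X}\|_{p}$ be the $\ell_{p}$-norm of the vector of its singular values. For an integer $k\geq2$ and $\vartheta=1/(k-1)$, H\"older's inequality for these norms \cite{Bhatia} gives
\begin{equation}
\begin{gathered}
|\tr(\bm{X}_{1}\cdots\bm{X}_{k})|\leq\|\bm{X}_{1}\|_{k}\cdots\|\bm{X}_{k}\|_{k},
\\
\|\bm{X}\bm{Y}\|_{k}\leq\|\bm{X}\|_{k}\|\bm{Y}\|,
\qquad
\|\bm{X}\|_{k}\leq\|\bm{X}\|_{2}^{\vartheta}\|\bm{X}\|_{2k}^{1-\vartheta}.
\end{gathered}
\label{I-Holder}
\end{equation}

We write $\|\bm{S}\|_{\infty\to1}$ for the maximum of $\bm{u}^{T}\bm{S}\bm{v}$ over $\bm{u},\bm{v}\in\{-1,1\}^{n}$. The next statement is Grothendieck's factorization theorem \cite[Theorem~5.3]{Tropp}, with the Grothendieck constant replaced by its upper bound $2$.

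\begin{lemma}
\label{L-Grothendieck}
Every real matrix $\bm{S}$ can be written as $\bm{D}_{1}\bm{T}\bm{D}_{2}$, where $\bm{D}_{1}$ and $\bm{D}_{2}$ are nonnegative diagonal matrices with $\tr\bm{D}_{1}^{2}=\tr\bm{D}_{2}^{2}=1$, and $\|\bm{T}\|\leq2\|\bm{S}\|_{\infty\to1}$.
\end{lemma}

\subsection{Graphs without Short Cycles}

Let $\ex_{k}(n)$ be the maximum number of edges in a bipartite graph on $n$ vertices with no cycle of length at most $2k$. Passing to a random set of $n-3$ vertices shows that
\begin{equation}
\ex_{k}(n)\leq\ex_{k}(2n)\leq45\ex_{k}(n-3),
\qquad
n\geq5.
\label{I-ex}
\end{equation}

Clearly, $\ex_{1}(n)=\lfloor n^{2}/4\rfloor$. The girth conjecture of Erd\H{o}s states that $\ex_{k}(n)=\Theta(n^{1+1/k})$ for every $k$. For $k=2,3,5$, this is known from the incidence graphs of projective planes, generalized quadrangles and generalized hexagons \cite{Benson,Furedi}. For every $k$, deleting an edge from each short cycle of a random bipartite graph gives $\ex_{k}(n)=\Omega(n^{1+1/(2k-1)})$.

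\section{Lower Bounds on the Size of Summaries}
\label{S-lower}

We construct comparison matrices that carry one bit on each edge of a graph, in such a way that every bit can be read by imposing one order constraint. The simplest case needs only the usual scale from $1/9$ to $9$.

\begin{example}
Split the alternatives into two groups $L$ and $R$ of equal size. Suppose that the alternatives within a group are judged equal, and each $i\in L$ is judged either $3$ or $9$ times better than each $j\in R$. With logarithms to base $3$, we have $a_{ij}\in\{1,2\}$ for these pairs.

Fix $i\in L$ and $j\in R$, and impose the constraint $x_{i}\leq x_{j}$. Every feasible vector has error at least $a_{ij}$. Now put $x_{i}=x_{j}=1$, give the rest of $L$ the rating $2$, and give the rest of $R$ the rating $0$. The error on every pair other than $\{i,j\}$ is at most $1$, and so the minimum error equals $a_{ij}$. Knowing these minima within a factor less than $2$ therefore determines the whole matrix, for which there are $2^{n^{2}/4}$ choices.
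\end{example}

For larger factors, we use sparser graphs, and have to fill in the remaining comparisons with care. The proof of the next lemma follows the argument that relates the cycle and triangle relaxations of the linear ordering problem (see \cite{Newman}).

\begin{lemma}
\label{L-extension}
Let a graph on a vertex set $V$ have no cycle of length less than $2k+2$. For every orientation of its edges, there is an integer skew-symmetric matrix $\bm{Z}=(z_{uv})$ such that $z_{uv}=k$ on every oriented edge $(u,v)$, and
\begin{equation}
|z_{uv}|\leq k,
\qquad
z_{uv}+z_{vw}+z_{wu}\leq k+1,
\qquad
u,v,w\in V.
\label{I-Z}
\end{equation}
\end{lemma}

\begin{proof}
Put $g=2k+2$. In the complete directed graph on $V$ without loops, give the oriented edges the weight $y_{uv}=1$, and all other arcs the weight $g-1$. Every directed cycle, including those of length two, then has weight at least $g$.

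Decrease the weights one unit at a time for as long as this property can be preserved. Since $y_{uv}\geq g-y_{vu}\geq1$, the process stops, and the oriented edges keep the weight $1$. At the end, every arc lies on a cycle of weight exactly $g$.

Take such cycles through $(u,v)$ and through $(v,u)$, and remove these two arcs. What remains is a nonempty closed walk of weight $2g-y_{uv}-y_{vu}$. This weight is at least $g$, and hence $y_{uv}+y_{vu}=g$.

The matrix with the off-diagonal entries $z_{uv}=k+1-y_{uv}$ and zero diagonal is therefore skew-symmetric, and $|z_{uv}|\leq k$. Its sum along a triangle is at most $3(k+1)-g=k+1$. If two of the indices $u,v,w$ coincide, the sum in \eqref{I-Z} is zero.
\end{proof}

\begin{lemma}
\label{L-vector}
Let $\bm{Z}$ be skew-symmetric, and let an index $i$ and a number $t\geq0$ satisfy $z_{iu}+z_{uv}+z_{vi}\leq t$ for all $u,v$. Then the vector with $y_{i}=0$ and $y_{v}=t-z_{iv}$ for $v\ne i$ has $f_{\bm{Z}}(\bm{y})\leq t$.
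\end{lemma}

\begin{proof}
For distinct $u$ and $v$, the value $z_{uv}-y_{u}+y_{v}$ equals $t$ if $u=i$, equals $-t$ if $v=i$, and equals $z_{iu}+z_{uv}+z_{vi}$ otherwise.
\end{proof}

\begin{theorem}
\label{T-lower}
Let $k\geq1$, $n\geq5$ and $1\leq\rho<3-2/(k+1)$. Then the following statements hold, even for schemes that have to handle only a single order constraint.
\begin{enumerate}
\item The inequality $b(n,\rho)\geq\ex_{k}(n-3)$ is valid.
\item If the bits in a scheme with factor $\rho$ are replaced by $m$ real numbers that depend continuously on $\bm{A}$ and $\bm{B}$, then $m\geq\ex_{k}(n-3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an extremal bipartite graph on $V=\{4,\ldots,n\}$, with parts $L$ and $R$ and edge set $E$. It has $|E|=\ex_{k}(n-3)$, and no cycle of length less than $2k+2$. We write its edges as $(i,j)$ with $i\in L$ and $j\in R$.

Let $\bm{Z}$ be any real skew-symmetric matrix on $V$ that satisfies \eqref{I-Z}. Extend it to a skew-symmetric matrix of order $n$ by setting $z_{12}=z_{23}=z_{31}=k+1$, with zeros between $\{1,2,3\}$ and $V$. Put $p_{u}=2k+1$ for $u\in L$, and $p_{u}=0$ otherwise. Define $\bm{A}=\bm{B}$ by
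\begin{equation*}
a_{uv}=z_{uv}+p_{u}-p_{v},
\end{equation*}
so that $f_{\bm{A}}(\bm{p}+\bm{y})=f_{\bm{Z}}(\bm{y})$.

The first column of $\bm{A}$ does not depend on $\bm{Z}$. Nor does the spectral radius: we have $f_{\bm{Z}}(\bm{0})=k+1$, and summation along the triangle $1,2,3$ shows that $f_{\bm{Z}}\geq k+1$ everywhere. Thus the free part of the summary is the same for all $\bm{Z}$.

Take $(i,j)\in E$ and impose the constraint $x_{i}\leq x_{j}$. If $z_{ij}=k$, then every feasible vector has
\begin{equation*}
f_{\bm{A}}(\bm{x})\geq a_{ij}=3k+1>\rho(k+1),
\end{equation*}
and the pair $(k+1,k+1)$ must be rejected.

Suppose that $z_{ij}=-k$. All triangle sums of the extended matrix $\bm{Z}$ through $i$ are at most $k+1$. Lemma~\ref{L-vector} gives a vector $\bm{y}$ with $f_{\bm{Z}}(\bm{y})\leq k+1$, $y_{i}=0$ and $y_{j}=2k+1$. The vector $\bm{x}=\bm{p}+\bm{y}$ has $x_{i}=x_{j}$, and so the pair $(k+1,k+1)$ must be accepted. Consequently, two matrices $\bm{Z}$ that take the values $k$ and $-k$ on the same edge must have different summaries.

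For each $\bm{s}\in\{-1,1\}^{E}$, Lemma~\ref{L-extension} provides a matrix $\bm{Z}_{\bm{s}}$ that satisfies \eqref{I-Z} and has the entry $ks_{e}$ on every edge $e$. These $2^{|E|}$ matrices have distinct summaries, which proves the first statement.

For the second, we use the standard argument for continuous widths \cite{DeVore}. For $\bm{\zeta}\in[-1,1]^{E}$, the convex combination
\begin{equation*}
\bm{Z}(\bm{\zeta})
=
\sum_{\bm{s}}\bm{Z}_{\bm{s}}\prod_{e\in E}\frac{1+s_{e}\zeta_{e}}{2}
\end{equation*}
satisfies \eqref{I-Z} and has the entry $k\zeta_{e}$ on the edge $e$. If $m<|E|$, the Borsuk--Ulam theorem gives a point $\bm{\zeta}$ on the boundary of the cube such that $\bm{Z}(\bm{\zeta})$ and $\bm{Z}(-\bm{\zeta})$ have the same summary. Since $|\zeta_{e}|=1$ for some $e$, this is impossible.
\end{proof}

The second statement covers normalized principal eigenvectors, vectors of geometric means, and all other continuous rules of deriving ratings. For fixed $\rho<3$, it shows that the number of rating vectors in a summary must grow at least as a positive power of $n$.

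For geometric means, a stronger bound holds. On the logarithmic scale, any weighted geometric mean of comparisons is a linear function of the entries.

\begin{theorem}
\label{T-linear}
Let $n\geq3$ and $1\leq\rho<3$. Suppose that the whole summary consists of the values of $m$ fixed linear functions of the entries of $\bm{A}$ and $\bm{B}$, and of any quantities that do not change when both matrices are transposed, such as $\lambda$ and $\mu$. If the scheme has factor $\rho$, then
\begin{equation*}
m\geq\frac{3-\rho}{3\rho-1}\binom{n}{2}.
\end{equation*}
\end{theorem}

\begin{proof}
Put $N=\binom{n}{2}$ and $h=(\rho-1)/2$. We may assume that $m\leq N$. Identify the skew-symmetric matrices with $\mathbb{R}^{N}$, and let $U$ be the subspace of those $\bm{Z}$ for which the linear functions vanish at $\bm{A}=\bm{B}=\bm{Z}$. Then $\dim U\geq N-m$, and every $\bm{Z}\in U$ has the same summary as $\bm{Z}^{T}=-\bm{Z}$.

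Take $\bm{Z}\in U$, let $t$ be the largest absolute value of its triangle sums, and impose the constraint $x_{j}-x_{i}\geq t+z_{ij}$ for some $i\ne j$. By Lemma~\ref{L-vector}, the pair $(t,t)$ is attainable for $-\bm{Z}$. Hence $(\rho t,\rho t)$ is attainable for $\bm{Z}$. Since every feasible vector has $f_{\bm{Z}}(\bm{x})\geq t+2z_{ij}$, we obtain $z_{ij}\leq ht$ for all $i,j$.

By the Hahn--Banach theorem, each coordinate $z_{ij}$ agrees on $U$ with a linear combination of triangle sums in which the absolute values of the coefficients add up to at most $h$. These combinations are the rows of a matrix $\bm{\Psi}$ of order $N$, which acts as the identity on $U$.

A triangle sum involves three distinct coordinates with coefficients $\pm1$. Therefore, the diagonal entries of $\bm{\Psi}$ are at most $h$, and its absolute row sums are at most $3h$. The eigenvalue $1$ occurs at least $N-m$ times, and all eigenvalues have modulus at most $3h$. Thus $N-m-3hm\leq\tr\bm{\Psi}\leq hN$, which gives the result.
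\end{proof}

\section{Completion of Sign Patterns}
\label{S-patterns}

A \emph{pattern} is a matrix $\bm{\Sigma}=(\sigma_{ij})$ of order $n\geq2$ with entries in $\{-1,0,1\}$. A \emph{completion} of $\bm{\Sigma}$ is a matrix with entries $\pm1$ that agrees with $\bm{\Sigma}$ wherever $\sigma_{ij}\ne0$. We call a pattern \emph{$k$-free} if, for no $1\leq\ell\leq k$, there are indices $i_{1},\ldots,i_{\ell}$ and $j_{1},\ldots,j_{\ell}$, not necessarily distinct, such that
\begin{equation}
\sigma_{i_{r}j_{r}}=1,
\qquad
\sigma_{i_{r+1}j_{r}}=-1,
\qquad
r=1,\ldots,\ell;
\quad
i_{\ell+1}=i_{1}.
\label{E-alternating}
\end{equation}
This property is preserved when all signs are reversed, and when some entries are replaced by zeros.

Our aim is to describe some completion of any $k$-free pattern by a short string. We first show that a weighted $k$-free pattern correlates with a sign matrix of rank one. It matters below that the weights need only be bounded on one side.

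\begin{lemma}
\label{L-correlation}
Let $k\geq2$ and $\vartheta=1/(k-1)$. Let $\bm{S}=(s_{ij})$ be a real matrix whose signs form a $k$-free pattern, and let $W=\sum_{i,j}|s_{ij}|$. If $0<W\leq n^{2}$ and $s_{ij}\leq1$ for all $i,j$, then
\begin{equation*}
\|\bm{S}\|_{\infty\to1}
\geq
\frac{W}{256k}\left(\frac{W}{n^{2}}\right)^{\vartheta/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $\bm{S}=\bm{P}-\bm{N}$, where $\bm{P}$ and $\bm{N}$ are the entrywise positive and negative parts, and let $\bm{1}$ be the vector of ones. If $\bm{1}^{T}\bm{P}\bm{1}\leq W/4$, then $|\bm{1}^{T}\bm{S}\bm{1}|\geq W/2$, which is enough. So assume that $\bm{1}^{T}\bm{P}\bm{1}>W/4$.

Take $\bm{D}_{1}$ and $\bm{D}_{2}$ from Lemma~\ref{L-Grothendieck}, and put $\bm{E}_{r}=(\bm{D}_{r}^{2}+\bm{I}/n)^{1/2}$ for $r=1,2$. For any matrix $\bm{X}$, write $\widetilde{\bm{X}}=\bm{E}_{1}^{-1}\bm{X}\bm{E}_{2}^{-1}$. We have
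\begin{equation}
\|\widetilde{\bm{S}}\|\leq2\|\bm{S}\|_{\infty\to1},
\qquad
\|\widetilde{\bm{P}}\|_{2}^{2}\leq n^{2}W,
\qquad
\|\widetilde{\bm{P}}\|_{2k}\geq\|\widetilde{\bm{P}}\|\geq W/8.
\label{I-three}
\end{equation}
The first bound holds since $\|\bm{E}_{r}^{-1}\bm{D}_{r}\|\leq1$. The second holds since $\|\bm{E}_{r}^{-1}\|\leq\sqrt{n}$ and the entries of $\bm{P}$ lie in $[0,1]$. For the third, note that the vectors $\bm{E}_{r}\bm{1}$ have length $\sqrt{2}$, and $(\bm{E}_{1}\bm{1})^{T}\widetilde{\bm{P}}(\bm{E}_{2}\bm{1})>W/4$.

Put $\bm{X}=\widetilde{\bm{P}}\widetilde{\bm{P}}^{T}$ and $\bm{Y}=\widetilde{\bm{P}}\widetilde{\bm{S}}^{T}$, so that $\bm{X}-\bm{Y}=\widetilde{\bm{P}}\widetilde{\bm{N}}^{T}$. A nonzero term in the trace of $(\widetilde{\bm{P}}\widetilde{\bm{N}}^{T})^{k}$ would give indices as in \eqref{E-alternating} with $\ell=k$. Hence $\tr(\bm{X}-\bm{Y})^{k}=0$.

Expand this power, and estimate by \eqref{I-Holder} all terms that contain $\bm{Y}$. As $\bm{X}$ is positive semidefinite, we obtain
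\begin{equation*}
\|\bm{X}\|_{k}^{k}
=
\tr\bm{X}^{k}
\leq
(\|\bm{X}\|_{k}+\|\bm{Y}\|_{k})^{k}-\|\bm{X}\|_{k}^{k}.
\end{equation*}
It follows that $\|\bm{Y}\|_{k}\geq(2^{1/k}-1)\|\bm{X}\|_{k}\geq\|\widetilde{\bm{P}}\|_{2k}^{2}/(2k)$.

On the other hand, \eqref{I-Holder} gives $\|\bm{Y}\|_{k}\leq\|\widetilde{\bm{P}}\|_{2}^{\vartheta}\|\widetilde{\bm{P}}\|_{2k}^{1-\vartheta}\|\widetilde{\bm{S}}\|$. Together with \eqref{I-three} and $\vartheta\leq1$, these two bounds yield
\begin{equation*}
2\|\bm{S}\|_{\infty\to1}
\geq
\|\widetilde{\bm{S}}\|
\geq
\frac{(W/8)^{1+\vartheta}}{2k(n^{2}W)^{\vartheta/2}}
\geq
\frac{W}{128k}\left(\frac{W}{n^{2}}\right)^{\vartheta/2}.
\qedhere
\end{equation*}
\end{proof}

The next lemma serves to correct a small number of errors. It is a version of the cascade of filters in \cite{Chazelle}.

\begin{lemma}
\label{L-hash}
Let $X$ and $Y$ be disjoint sets of positions in a matrix of order $n$. Then some set of positions that contains $X$ and is disjoint from $Y$ can be described by $O(|X|^{2/3}|Y|^{1/3}+\log^{2}n)$ bits.
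\end{lemma}

\begin{proof}
Identify the positions with distinct residues modulo a prime $p\leq2n^{2}$. For any integer $m\geq1$, consider the maps $h(\xi)=((a\xi+b)\bmod p)\bmod m$ with residues $a\ne0$ and $b$. A random map of this form takes the same value at two given positions with probability at most $1/m$ \cite{Carter}.

If $X$ or $Y$ is empty, it suffices to say which. Otherwise, suppose that $|X|\leq|Y|$, the other case being symmetric, and take $m=4|X|$. For some $h$, the set $Y'=\{\xi\in Y:h(\xi)\in h(X)\}$ has at most $|Y|/4$ elements. Record which set is smaller, the number $m$, the map $h$ and the set $h(X)$, using $4|X|+O(\log n)$ bits. The positions with $h(\xi)\notin h(X)$ are assigned to the side of $Y$. The others are decided by repeating the procedure for $X$ and $Y'$.

A round costs at most $4|X|^{2/3}|Y|^{1/3}+O(\log n)$ bits, and divides the product $|X|^{2/3}|Y|^{1/3}$ by at least $4^{1/3}$. There are $O(\log n)$ rounds, and summation gives the bound.
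\end{proof}

\begin{theorem}
\label{T-patterns}
For every fixed $k\geq1$, there is a family of at most $2^{s}$ sign matrices of order $n$ that contains a completion of every $k$-free pattern, where
\begin{equation*}
s=O\bigl(\min\{n^{1+1/k},\ \ex_{k}(n)\log^{2}n\}\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
We give two ways to encode a completion of a $k$-free pattern $\bm{\Sigma}$, one for each bound.

\emph{The bound $O(n^{1+1/k})$.} For $k=1$, write down any completion. Let $k\geq2$ and $\vartheta=1/(k-1)$. We build a real matrix $\bm{Q}=(q_{ij})$ whose signs mostly agree with $\bm{\Sigma}$, using the exponential weights of boosting \cite{Freund}:
\begin{equation*}
w_{ij}=|\sigma_{ij}|\exp(-\sigma_{ij}q_{ij}),
\qquad
\Phi=\sum_{i,j}w_{ij}.
\end{equation*}
Start with $\bm{Q}=\bm{0}$, so that $\Phi\leq n^{2}$, and repeat the following step while $\Phi>n^{1+1/k}$.

Let $\nu\geq0$ be the integer with $2^{-\nu-1}n^{2}<\Phi\leq2^{-\nu}n^{2}$. Of the two sets of positions $\{q_{ij}\geq0\}$ and $\{q_{ij}<0\}$, choose one, say $J$, that has total weight $W\geq\Phi/2$. Put $s_{ij}=\sigma_{ij}w_{ij}$ on $J$, and $s_{ij}=0$ elsewhere. For the first set, all entries of $\bm{S}$ are at most $1$. For the second, all entries of $-\bm{S}$ are at most $1$. In both cases, Lemma~\ref{L-correlation} gives $\bm{u},\bm{v}\in\{-1,1\}^{n}$ with
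\begin{equation*}
\bm{u}^{T}\bm{S}\bm{v}\geq\eta W,
\qquad
\eta=\frac{2^{-(\nu+2)\vartheta/2}}{256k}.
\end{equation*}
Add $\eta u_{i}v_{j}$ to $q_{ij}$ at every position in $J$. Since $e^{-\xi}\leq1-\xi+3\xi^{2}/4$ for $|\xi|\leq1$, the new value of $\Phi$ is at most
\begin{equation*}
\Phi-\eta^{2}W+3\eta^{2}W/4
\leq
(1-\eta^{2}/8)\Phi.
\end{equation*}

It follows that there are $O(\eta^{-2})=O(2^{\nu\vartheta})$ steps with a given $\nu$. Only the values with $2^{\nu}<n^{1-1/k}$ occur. Summing the geometric series, we get $O(n^{(1-1/k)\vartheta})=O(n^{1/k})$ steps in all. A step can be reproduced without knowing $\bm{\Sigma}$ from $\nu$, the choice of $J$, and the vectors $\bm{u}$ and $\bm{v}$, which take $O(n)$ bits. Hence the final matrix $\bm{Q}$, for which $\Phi\leq n^{1+1/k}$, is described by $O(n^{1+1/k})$ bits.

Now guess the sign $1$ where $q_{ij}\geq0$, and $-1$ elsewhere. For $r=0,1,\ldots$, consider the positions with $r\leq|q_{ij}|<r+1$. Among those with $\sigma_{ij}\ne0$, let $X_{r}$ consist of the positions where the guess is wrong, and $Y_{r}$ of those where it is right. The definition of $\Phi$ gives
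\begin{equation*}
|X_{r}|\leq\Phi e^{-r},
\qquad
|Y_{r}|\leq\Phi e^{r+1}.
\end{equation*}
In particular, $X_{r}$ is empty for $r>2\ln n$. For each remaining $r$, describe by Lemma~\ref{L-hash} a set that contains $X_{r}$ and misses $Y_{r}$, and reverse the guess at its positions with $r\leq|q_{ij}|<r+1$. The result is a completion of $\bm{\Sigma}$. The number of extra bits is
\begin{equation*}
O\Bigl(\Phi\sum_{r\geq0}e^{-r/3}+\log^{3}n\Bigr)
=
O(n^{1+1/k}).
\end{equation*}

\emph{The bound $O(\ex_{k}(n)\log^{2}n)$.} We use the halving argument of \cite{Alon}. A family $\mathcal{F}$ of patterns shatters a set of positions if every assignment of signs $\pm1$ to this set occurs in a member of $\mathcal{F}$. Let $N(\mathcal{F})$ be the number of shattered sets.

For a position $\xi$, let $\mathcal{F}^{+}$ and $\mathcal{F}^{-}$ consist of the members with the entries $1$ and $-1$ at $\xi$. A set shattered by either subfamily avoids $\xi$ and is shattered by $\mathcal{F}$. If it is shattered by both, then $\mathcal{F}$ also shatters its union with $\{\xi\}$. Therefore, $N(\mathcal{F}^{+})+N(\mathcal{F}^{-})\leq N(\mathcal{F})$.

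Start with the family of all $k$-free patterns. A set that it shatters, regarded as a bipartite graph on the rows and columns, has no cycle of length at most $2k$, because such a cycle could be given alternating signs. So initially $N(\mathcal{F})\leq(n^{2}+1)^{\ex_{k}(2n)}$.

Go through the positions in a fixed order, and predict the sign whose subfamily shatters more sets, taking $1$ in case of a tie. If $\bm{\Sigma}$ has the opposite sign, output that sign, record the position, and replace $\mathcal{F}$ by the subfamily that contains $\bm{\Sigma}$. Otherwise, output the prediction and keep $\mathcal{F}$.

The output is a completion of $\bm{\Sigma}$, and is determined by the recorded positions. Each record at least halves $N(\mathcal{F})$, which stays positive because $\bm{\Sigma}\in\mathcal{F}$. There are thus $O(\ex_{k}(2n)\log n)$ records of $O(\log n)$ bits each, and \eqref{I-ex} completes the proof.
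\end{proof}

\section{Application to the Bi-Criteria Decision Problem}
\label{S-application}

We now encode each comparison matrix separately. The link with sign patterns is that the distances in \eqref{I-d}, when compared with two thresholds that are far enough apart, produce a $k$-free pattern.

\begin{lemma}
\label{L-summary}
Fix $k\geq1$ and $\rho>3-2/k$. Every comparison matrix $\bm{A}$ has an encoding of $O(\min\{n^{1+1/k},\ex_{k}(n)\log^{2}n\})$ bits that, together with the first column of $\bm{A}$ and $\lambda$, determines for every $\alpha\geq\lambda$ a real matrix $\bm{A}_{\alpha}$ such that, for all $\bm{x}\in\mathbb{R}^{n}$,
\begin{equation}
f_{\bm{A}}(\bm{x})\leq\alpha
\quad\Longrightarrow\quad
\bm{A}_{\alpha}\otimes\bm{x}\leq\bm{x}
\quad\Longrightarrow\quad
f_{\bm{A}}(\bm{x})\leq\rho\alpha.
\label{E-sandwich}
\end{equation}
\end{lemma}

\begin{proof}
The substitution of $x_{i}+a_{i1}$ for $x_{i}$, which is known to the decoder, replaces $a_{ij}$ by the triangle sum $a_{ij}+a_{j1}+a_{1i}$. Adding the errors of an optimal vector along this triangle shows that the sum is at most $3\lambda$ in absolute value. So we may assume that $|a_{ij}|\leq3\lambda$ for all $i,j$.

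Choose $\varepsilon>0$ so that $1/\varepsilon$ is an integer and
\begin{equation*}
(1+\varepsilon)(3-2/k+\varepsilon)\leq\rho.
\end{equation*}

If $\alpha\geq6\lambda/\varepsilon$, let all entries of $\bm{A}_{\alpha}$ equal $-\alpha-3\lambda$. The inequality $f_{\bm{A}}(\bm{x})\leq\alpha$ implies $x_{j}-x_{i}\leq\alpha+3\lambda$ for all $i,j$, and this in turn implies $f_{\bm{A}}(\bm{x})\leq\alpha+6\lambda\leq\rho\alpha$. This case includes $\lambda=0$.

Otherwise, round $\alpha$ up to the nearest number $t=(1+\varepsilon)^{r}\lambda$ with an integer $r\geq0$. The number of values of $t$ that arise depends only on $\varepsilon$. Fix one of them, and consider the distances $d_{ij}$ from \eqref{I-d}. They satisfy $|d_{ij}|\leq4t$.

For any indices $i_{1},\ldots,i_{\ell}$ and $j_{1},\ldots,j_{\ell}$ with $i_{\ell+1}=i_{1}$, two applications of the triangle inequality give
\begin{equation}
\sum_{r=1}^{\ell}(d_{i_{r}j_{r}}-d_{i_{r+1}j_{r}})
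\leq
\sum_{r=1}^{\ell}d_{i_{r}i_{r+1}}
\leq
\sum_{r=1}^{\ell-1}(d_{i_{r}i_{r+1}}+d_{i_{r+1}i_{r}})
\leq
2t(\ell-1).
\label{I-alternating}
\end{equation}

Put $\omega=2t(1-1/k)$. For each multiple $\tau$ of $\varepsilon t$ in $[-4t,4t]$, define a pattern by
\begin{equation*}
\sigma_{ij}
=
\begin{cases}
1,&\text{if $d_{ij}>\tau+\omega$};\\
-1,&\text{if $d_{ij}\leq\tau$};\\
0,&\text{otherwise}.
\end{cases}
\end{equation*}
This pattern is $k$-free. Indeed, for indices as in \eqref{E-alternating} with $\ell\leq k$, the left-hand side of \eqref{I-alternating} would exceed $\ell\omega\geq2t(\ell-1)$. We encode a completion of the pattern by Theorem~\ref{T-patterns}. The number of pairs $(t,\tau)$ depends only on $\varepsilon$, and so the total length is as claimed.

Let $\tau_{ij}$ be the least $\tau$ whose completion has $-1$ at the position $(i,j)$. Every $\tau\geq d_{ij}$ has this property, and no $\tau<d_{ij}-\omega$ has it. Hence
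\begin{equation*}
d_{ij}\leq\tau_{ij}+\omega\leq d_{ij}+\omega+\varepsilon t.
\end{equation*}

Let $\bm{A}_{\alpha}$ have the entries $-\tau_{ij}-\omega$. If $f_{\bm{A}}(\bm{x})\leq\alpha\leq t$, then $x_{j}-x_{i}\leq d_{ij}\leq\tau_{ij}+\omega$ for all $i,j$, which is the first implication in \eqref{E-sandwich}. If $\bm{A}_{\alpha}\otimes\bm{x}\leq\bm{x}$, then
\begin{equation*}
a_{ij}-x_{i}+x_{j}
\leq
a_{ij}+d_{ij}+\omega+\varepsilon t
\leq
(3-2/k+\varepsilon)t
\leq
\rho\alpha,
\end{equation*}
which is the second.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{T-main}
Fix an integer $k\geq1$ and a number $\rho$ with $3-2/k<\rho<3-2/(k+1)$. Then the following statements hold for $n\geq5$.
\begin{enumerate}
\item With a constant $K$ that depends only on $\rho$,
\begin{equation*}
\frac{\ex_{k}(n)}{45}
\leq
b(n,\rho)
\leq
K\min\{n^{1+1/k},\ \ex_{k}(n)\log^{2}n\}.
\end{equation*}
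\item If $k\in\{1,2,3,5\}$, or more generally if the girth conjecture holds for $k$, then $b(n,\rho)=\Theta(n^{1+1/k})$.
\item The upper bound is achieved by the scheme that encodes $\bm{A}$ and $\bm{B}$ as in Lemma~\ref{L-summary}, and accepts $(\alpha,\beta)$ when
\begin{equation*}
\alpha\geq\lambda,
\qquad
\beta\geq\mu,
\qquad
\Tr(\bm{A}_{\alpha}\oplus\bm{B}_{\beta}\oplus\bm{C})\leq0.
\end{equation*}
For an accepted pair, all vectors
\begin{equation*}
\bm{x}=(\bm{A}_{\alpha}\oplus\bm{B}_{\beta}\oplus\bm{C})^{\ast}\otimes\bm{u},
\qquad
\bm{u}\in\mathbb{R}^{n},
\end{equation*}
are feasible in \eqref{P-main} and have errors at most $\rho\alpha$ and $\rho\beta$. They include every feasible vector with errors at most $\alpha$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
A pair with $\alpha<\lambda$ or $\beta<\mu$ is not attainable. For any other pair, the inequality $(\bm{A}_{\alpha}\oplus\bm{B}_{\beta}\oplus\bm{C})\otimes\bm{x}\leq\bm{x}$ is equivalent to the system
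\begin{equation*}
\bm{A}_{\alpha}\otimes\bm{x}\leq\bm{x},
\qquad
\bm{B}_{\beta}\otimes\bm{x}\leq\bm{x},
\qquad
\bm{C}\otimes\bm{x}\leq\bm{x}.
\end{equation*}
By \eqref{E-sandwich}, every feasible vector with errors at most $\alpha$ and $\beta$ solves this system, and every solution is feasible with errors at most $\rho\alpha$ and $\rho\beta$. Lemma~\ref{L-star} now gives the third statement, and with it the upper bound in the first.

The lower bound follows from Theorem~\ref{T-lower} and \eqref{I-ex}. The second statement follows from the first, since $\ex_{k}(n)=\Theta(n^{1+1/k})$ in the cases named.
\end{proof}

The parametric solution has the same form as the exact solution in \cite{Krivulin2021}, with the matrices $\bm{A}_{\alpha}$ and $\bm{B}_{\beta}$ in place of $(a_{ij}-\alpha)$ and $(b_{ij}-\beta)$. Since the matrices are encoded separately, the third statement extends to any number of criteria, with one encoding for each.

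\section{Conclusions}
\label{S-conclusions}

We have determined how far the comparison data in the constrained bi-criteria problem can be reduced when the constraints are not known to the encoder. A quadratic number of bits is needed to locate the Pareto frontier within any factor below $2$. For each fixed factor between $2$ and $3$ that is not of the form $3-2/k$, the number is given, up to a squared logarithm, by the extremal problem for graphs of high girth. Theorem~\ref{T-linear} shows that these savings cannot be obtained with geometric means. For $k\notin\{1,2,3,5\}$, finding the exponent of $b(n,\rho)$ is equivalent to finding that of $\ex_{k}(n)$.

Two questions are left open. At the points $\rho=3-2/k$ with $k\geq2$, our results only place $b(n,\rho)$ between the bounds for the two adjacent ranges. Furthermore, the lower bounds concern decoders that have to locate the frontier. A decoder that only returns one good feasible vector, without saying how good it is, may need less information, and its thresholds may be different.

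\end{document}
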